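\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\INR}{\mathsf{INR}}
\newcommand{\CNR}{\mathsf{CNR}}
\newcommand{\SNR}{\mathsf{SNR}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{One Dirty-Paper Codeword for Two Destinations: On the Capacity Region of the Gaussian Interference Channel with a Cognitive Relay and Strong Direct Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inner bound of Rini, Tuninetti, Devroye and Goldsmith for the interference channel with a cognitive relay allows the relay to bin a \emph{common} codeword, decoded by both destinations, against the signals of both sources. None of the sub-schemes evaluated in their paper uses this step. We ask whether it is ever needed. In Gaussian noise one such codeword, carrying no message, is a Costa code for both destinations at once, so its power is counted twice. Fix the cross gains and two nonzero relay gains, and let $\SNR$ be the signal-to-noise ratio of the weaker direct link. We show that this scheme attains the entire capacity region to within $O(\SNR^{-1/4})$. Suppose also that both cross gains are nonzero and that the relay cannot neutralize both sources at full power. Then, for every sufficiently large $\SNR$ and all phases, the scheme is exactly optimal on an arc of the boundary that contains the sum-capacity point. Under the same assumptions, whenever the codeword gets positive power in the limiting sum-rate optimum, the inner bound without this binning step stays bounded away from capacity for every choice of its auxiliary random variables.
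\end{abstract}

\begin{IEEEkeywords}
Binning; Capacity region; Dirty paper coding; Interference channel with a cognitive relay; Outer bound; Weak interference.
\end{IEEEkeywords}

\section{Introduction}

In the interference channel with a cognitive relay (IFC-CR), two source-destination pairs share a channel with a third transmitter that knows both messages in advance. The relay knows the interference at each destination, but has only one signal with which to fight both. The familiar strategies divide its power. One part serves the first pair and another part serves the second, by beamforming, neutralization or dirty paper coding (DPC).

The inner bound of Rini, Tuninetti, Devroye and Goldsmith~\cite[Thm.~IV.1]{RTDG} contains a different possibility. The relay has a codeword $U_{0\rm cb}$ that both destinations decode, and it may bin this codeword, at a rate $R'_{0\rm cb}$, against both source signals. This step is included for generality and is then left unused. The comparison with earlier regions, the four sub-schemes and the capacity theorems of~\cite{RTDG} all have $R'_{0\rm cb}=0$. There is a reason to doubt its value, since one codeword cannot in general pre-cancel two independent interferers at two receivers~\cite{carbon}.

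This paper asks whether binning the common codeword is ever needed. We find that it is, and that it leads to capacity for the Gaussian IFC-CR with strong direct links. The reason is that the interference at one destination is the desired signal of the other. A destination that decodes the relay's codeword jointly with its own message therefore pays only for the pre-coding against its own interferer.

\subsection{Past Work}

Achievable regions for the IFC-CR were given in~\cite{SE,SVJS,JMGC}. They are shown in~\cite[Sec.~IV-B]{RTDG} to lie in the part of the inner bound of~\cite{RTDG} where $U_{0\rm cb}$ is constant. General outer bounds appear in~\cite{Dublin,RTDG}, and the capacity theorems of~\cite{RTDG} concern strong interference. The Gaussian channel without cross links was solved to within three bits in~\cite{threebits}.

The work closest to ours is that of Dytso, Rini, Devroye and Tuninetti~\cite{DRDT}. They determine the capacity region of the symmetric Gaussian IFC-CR to within a constant gap in several regimes, including that of strong direct links. We know of no published vanishing-gap description of the region in this regime when all six links are present.

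For the Gaussian interference channel (IFC) without a relay, treating sufficiently weak interference as noise achieves the sum capacity~\cite{SKC,MK,AV}. Tan and Jafar~\cite{TJ} recently enlarged this regime. Gaussian inputs cannot be taken for granted outside it~\cite{HKcounter}. These converses use noise that is independent of the inputs. In our problem the relay's signal takes the place of noise, and it may be any function of the two messages.

We use several known ideas. Each user's rate in our scheme has the form obtained by Somekh-Baruch, Shamai and Verd\'u~\cite{SSV} for a single user with a state-informed partner, which builds on Costa's DPC~\cite{Costa}. A common Costa codeword for two receivers with side information appears in~\cite{OS}. Our converses use the change of variables in Rioul's proof of the entropy power inequality~\cite{Rioul}. They also use Talagrand's inequality~\cite{Tal}, which Polyanskiy and Wu~\cite{PW} brought to interference channels. As in~\cite{TJ}, we introduce auxiliary observations that are independent under Gaussian reference inputs.

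\subsection{Paper Main Contributions}

Throughout, the cross gains and the nonzero relay gains are fixed, and the two direct gains are large. No symmetry is assumed, except in item 4.

\begin{enumerate}
\item \textbf{The whole capacity region, to within a vanishing gap} (Thm.~\ref{thm:region}).
The region is described by the two source amplitudes and a three-way split of the relay power. The gap is $O(\SNR^{-1/4})$, uniformly along the boundary.

\item \textbf{An exact arc of the boundary} (Thm.~\ref{thm:exact}).
Suppose that both cross gains are nonzero and that the relay cannot neutralize both sources at full power. Above a finite threshold on the direct gains, which we do not compute, we find the weighted sum capacity exactly for an interval of weights around the sum rate.

\item \textbf{The binning step cannot be removed} (Thm.~\ref{thm:need}).
Under the assumptions of item 2, setting $R'_{0\rm cb}=0$ in~\cite[Thm.~IV.1]{RTDG} causes a non-vanishing sum-rate loss if and only if the common codeword has positive power in the limiting optimum. This holds for arbitrary, not only Gaussian, distributions. In particular, the inclusion of the earlier regions proved in~\cite{RTDG} is strict.

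\item \textbf{The symmetric channel} (Section~\ref{sec:sym}).
We give the limiting sum-rate loss due to interference in closed form. A relay that adds two separately encoded signals falls short by an amount that can approach one bit per user, at any block length.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:outer} and~\ref{sec:inner} give the outer and inner bounds, and Section~\ref{sec:cap} the capacity results. Section~\ref{sec:need} shows that the binning step is needed. Section~\ref{sec:sym} treats the symmetric channel and Section~\ref{sec:concl} concludes. The three converse proofs are in the appendices.

\section{Channel Model}
\label{sec:model}

In every formula $i\in\{1,2\}$ and $j=3-i$. The Gaussian IFC-CR has outputs
\[
h_{ii}X_i+h_{ij}X_j+h_{ic}X_c+\widetilde Z_i ,
\]
with complex gains, independent $\CN(0,1)$ noises, and average input powers at most one. The messages $W_1,W_2$ are independent and uniform. Source $i$ encodes $W_i$, the relay encodes $(W_1,W_2)$, and destination $i$ decodes $W_i$. The capacity region $\mathcal C$ is defined by vanishing average error probability. Logarithms are natural.

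We assume $h_{1c}h_{2c}\ne0$. Dividing output $i$ by $h_{ic}$ and rotating the source inputs gives
\begin{equation}
Y_i=g_iX_i+k_jX_j+X_c+Z_i,\qquad Z_i\sim\CN(0,\sigma_i^2),
\end{equation}
where $k_j=|h_{ij}/h_{ic}|$, $\sigma_i=1/|h_{ic}|$, and $g_i\in\CC$ has modulus $|h_{ii}/h_{ic}|$. The relay can neutralize both sources at full power exactly when $k_1^2+k_2^2\le1$. Put
\[
L_i=\log|h_{ii}|^2=\log(|g_i|^2/\sigma_i^2),\qquad g=\min\{|g_1|,|g_2|\}.
\]
We keep $(k_1,k_2,\sigma_1,\sigma_2)$ fixed and let $g$ be large. Constants may depend on the fixed parameters. They never depend on the block length, or on the phases or the ratio of $g_1$ and $g_2$.

Both bounds use the parameter set
\[
\Ac=\{(q,\beta,P):\ q\in(0,1]^2,\ \beta\in\CC^2,\ P\ge0,\ |\beta_1|^2+|\beta_2|^2+P\le1\}.
\]
Here $q_i$ is the amplitude of source $i$, $\beta_i$ is the relay amplitude spent on neutralizing it, and $P$ is the power of the common codeword. To a point of $\Ac$ we attach
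\begin{equation}
a_i=g_iq_i-\beta_i,\qquad b_i=k_iq_i-\beta_i,\qquad N_i=P+\sigma_i^2,\qquad
\rho_i=\log q_i^2-\log\Big(1+\frac{|b_j|^2}{N_i}\Big).
\end{equation}
The whole of $P$ appears in both $\rho_1$ and $\rho_2$.

\section{Outer Bound}
\label{sec:outer}

\begin{thm}\textbf{Outer bound for strong direct links.}
\label{thm:outer}
There is a constant $c$ with the following property. If $g\ge1$ and $(R_1,R_2)\in\mathcal C$, then some point of $\Ac$ with real $\beta_i\in[0,k_iq_i]$ satisfies
\[
R_i\le L_i+\rho_i+c/\sqrt g,\qquad i=1,2.
\]
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:outer}.
\end{IEEEproof}

In the proof, $q_i^2$ comes from the entropy power of a slightly smoothed source codeword. The power split comes from the orthogonal decomposition of the relay codeword into a function of $X_1$, a function of $X_2$, and a remainder. Only the remainder can help both users.

\section{Inner Bound}
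\label{sec:inner}

The region of~\cite[Thm.~IV.1]{RTDG} splits each rate as $R_i=R_{i\rm c}+R_{i\rm p}+R_{i\rm cb}+R_{i\rm pb}$ and is a union over the distributions
\[
P_Q\,P_{U_{1\rm c},X_1|Q}\,P_{U_{2\rm c},X_2|Q}\,
P_{U_{0\rm cb},U_{1\rm pb},U_{2\rm pb},X_c|U_{1\rm c},X_1,U_{2\rm c},X_2,Q}.
\]
Keep $U=U_{0\rm cb}$ as the only auxiliary variable, and take $R_i=R_{i\rm p}$ and $R'_{0\rm cb}=I(U;X_1,X_2)$. The theorem then says that $(R_1,R_2)$ is achievable if, for $i=1,2$,
\begin{subequations}\label{eq:special}
\begin{align}
R_i&\le I(X_i;Y_i)+I(U;Y_i|X_i)-I(U;X_j|X_i),\label{eq:sp1}\\
R_i&\le I(X_i;Y_i,U),\label{eq:sp2}\\
0&\le I(U;Y_i|X_i)-I(U;X_j|X_i).\label{eq:sp3}
\end{align}
\end{subequations}
In words, the relay picks one $U$-codeword typical with both source codewords, and each destination decodes it together with its own message.

\begin{thm}\textbf{One Costa codeword for both destinations.}
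\label{thm:inner}
For each point of $\Ac$, the rates $R_i\le\min\{r_i,s_i\}$ are achievable, where
\begin{align}
r_i&=\log\Big(1+\frac P{\sigma_i^2}\Big)+\log\Big(1+\frac{|a_i|^2}{N_i+|b_j|^2}\Big),\label{eq:r}\\
s_i&=\log\Big(1+\frac{|a_i|^2}{N_i+|b_j|^2}+\frac{P\,|a_i-b_iN_i/N_j|^2}{N_i\sigma_i^2}\Big).
\end{align}
Moreover, $s_i\ge r_i$ whenever
\begin{equation}
\frac{|a_i-b_iN_i/N_j|^2}{N_i}\ge1+\frac{|a_i|^2}{N_i+|b_j|^2}.
\label{eq:slack}
\end{equation}
\end{thm}

\begin{IEEEproof}
Let $G_1,G_2,X_0$ be independent circular Gaussians with variances $1,1,P$. Set
\[
X_i=q_iG_i,\qquad X_c=X_0-\beta_1G_1-\beta_2G_2,\qquad
U=X_0+\frac P{N_2}b_1G_1+\frac P{N_1}b_2G_2 .
\]
Then $Y_i=a_iG_i+b_jG_j+X_0+Z_i$. If $P=0$, then $U$ is constant and the claim is immediate, so let $P>0$.

Given $X_i$, the variable $U$ is Costa's auxiliary for input $X_0$, interference $b_jG_j$ and noise $Z_i$. Hence the right side of~\eqref{eq:sp3} equals $\log(1+P/\sigma_i^2)$~\cite{Costa}, and~\eqref{eq:sp1} reads $R_i\le r_i$. Next,
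\[
U-\frac P{N_i}Y_i=P\Big(\frac{b_i}{N_j}-\frac{a_i}{N_i}\Big)G_i+\Big[X_0-\frac P{N_i}(X_0+Z_i)\Big].
\]
The bracket has variance $P\sigma_i^2/N_i$ and is independent of $(G_1,G_2,X_0+Z_i)$. So $(Y_i,U)$ gives two observations of $G_i$ in independent noises. Their signal-to-noise ratios add, and~\eqref{eq:sp2} reads $R_i\le s_i$. Comparing $\eu^{s_i}$ with $\eu^{r_i}$ gives~\eqref{eq:slack}.
\end{IEEEproof}

\section{Capacity with Strong Direct Links}
\label{sec:cap}

\subsection{The Whole Region}

\begin{thm}\textbf{Capacity region to within a vanishing gap.}
\label{thm:region}
There is a constant $c$ such that, for all sufficiently large $g$,
\[
\bigcup_{\Ac}\big\{0\le R_i\le[L_i+\rho_i-c/\sqrt g\,]^+,\ i=1,2\big\}
\ \subseteq\ \mathcal C\ \subseteq\
\bigcup_{\Ac}\big\{0\le R_i\le L_i+\rho_i+c/\sqrt g,\ i=1,2\big\}.
\]
The left-hand region is achieved by the scheme of Thm.~\ref{thm:inner}.
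\end{thm}

\begin{IEEEproof}
The second inclusion is Thm.~\ref{thm:outer}. For the first, replace each $q_i$ by $\max\{q_i,g^{-1/2}\}$. This changes $|b_i|$ by at most $k_i/\sqrt g$, so it lowers $\rho_j$ by at most $O(g^{-1/2})$. Now $|g_i|q_i\ge\sqrt g$, and therefore
\[
x_i:=\min\{|a_i|,\ |a_i-b_iN_i/N_j|\}\ge|g_i|q_i\,\big(1-O(g^{-1/2})\big).
\]
Both $\eu^{r_i}$ and $\eu^{s_i}$ are at least $x_i^2(1+P/\sigma_i^2)/(N_i+|b_j|^2)$. The logarithm of this quantity is at least $L_i+\rho_i-O(g^{-1/2})$.
\end{IEEEproof}

\subsection{Exact Capacity on an Arc}

For the rest of this section and in Section~\ref{sec:need} we assume
\begin{equation}
k_1>0,\qquad k_2>0,\qquad k_1^2+k_2^2>1.
\label{eq:assume}
\end{equation}
For a point of $\Ac$ define
\[
\kappa_i=\frac{b_i}{N_j+|b_i|^2},\qquad m_i=\frac{N_j}{N_j+|b_i|^2}.
\]
Let $\mu=(\mu_1,\mu_2)$ be positive weights. The function $\mu\cdot\rho=\mu_1\rho_1+\mu_2\rho_2$ tends to $-\infty$ as either $q_i\to0$, so it attains its maximum on $\Ac$.

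\begin{lem}
\label{lem:kkt}
Under~\eqref{eq:assume}, every maximizer of $\mu\cdot\rho$ uses the full relay power and has real $\beta_i>0$ and $b_i>0$. Put $\omega_i=\beta_ib_i/N_j$. There is $\lambda>0$ such that
\begin{subequations}\label{eq:kkt}
\begin{align}
&\lambda\beta_i=\mu_j\kappa_i,\qquad \lambda\omega_i=\mu_j\kappa_i^2/m_i,\label{eq:k1}\\
&\omega_1+\omega_2\le1,\quad\text{with equality if }P>0,\label{eq:k2}\\
&\frac{q_i}{2}\,\frac{\partial(\mu\cdot\rho)}{\partial q_i}=\mu_i-\mu_j+\mu_jm_i(1-\omega_i)\ge0.\label{eq:k3}
\end{align}
\end{subequations}
\end{lem}

\begin{IEEEproof}
Let $\lambda\ge0$ be the multiplier of the relay constraint. The first-order conditions in $\beta_i$ and $P$ are $\lambda\beta_i=\mu_j\kappa_i$ and $\sum_i\mu_j|\kappa_i|^2/m_i\le\lambda$, the latter with equality if $P>0$. The derivative in $q_i$ is $2\mu_i/q_i-2\mu_jk_i\Re\kappa_i$. It is nonnegative, and it vanishes if $q_i<1$.

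If $\lambda=0$, then $b_1=b_2=0$. This forces $q_i=1$ and $\beta_i=k_i$, which~\eqref{eq:assume} excludes. So $\lambda>0$, and $\beta_i$ is a positive multiple of $b_i$. Since $\beta_i+b_i=k_iq_i>0$, both are positive. The remaining claims follow from $\beta_i\kappa_i=m_i\omega_i$ and $b_i\kappa_i=1-m_i$.
\end{IEEEproof}

Call $\mu$ \emph{regular} if every maximizer of $\mu\cdot\rho$ satisfies
\begin{equation}
\mu_j-\mu_i<\mu_j\,m_i\,\frac{\omega_j}{\omega_1+\omega_2},\qquad i=1,2.
\label{eq:regular}
\end{equation}
Equal weights are always regular. The regular weights form an open set, because maximizers for converging weights accumulate at maximizers for the limit.

By~\eqref{eq:k2}, condition~\eqref{eq:regular} makes~\eqref{eq:k3} strict, so that $q_1=q_2=1$. At a maximizer with $P>0$ it says exactly that both source power constraints have positive multipliers.

\begin{thm}\textbf{Exact weighted sum capacity.}
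\label{thm:exact}
Assume~\eqref{eq:assume}, and let $\mathcal K$ be a compact set of regular weights. There is $g_0$ such that, for all $g_1,g_2\in\CC$ with $g\ge g_0$ and all $\mu\in\mathcal K$,
\begin{equation}
\max_{\mathcal C}\,(\mu_1R_1+\mu_2R_2)=\max_{\Ac}\,(\mu_1r_1+\mu_2r_2),
\label{eq:exact}
\end{equation}
with $r_i$ as in~\eqref{eq:r}. The maximum has $q_1=q_2=1$ and is achieved by the scheme of Thm.~\ref{thm:inner}.
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{rem}
By~\eqref{eq:k1}, a point of $\Ac$ maximizes $\mu\cdot\rho$ for at most one ratio $\mu_1/\mu_2$. Different ratios therefore have different optimal pairs $(\rho_1,\rho_2)$. So Thm.~\ref{thm:exact}, applied to an interval of ratios, determines an arc of the boundary whose length does not vanish as $g$ grows. Without a relay, treating interference as noise at full power gives only a single point.
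\end{rem}

\begin{rem}
Some restriction on $\mu$ is necessary. Suppose every maximizer of $\mu\cdot\rho$ has $q_2<1$. For large $g$, the maximizers of $\mu\cdot r$ then have $q_2<1$ and satisfy~\eqref{eq:slack}. Source~2 can spend its unused power on a low-rate layer that both destinations decode first. Thus~\eqref{eq:exact} fails, although by Thm.~\ref{thm:region} only by $O(g^{-1/2})$.
\end{rem}

\section{The Binning Step Cannot Be Removed}
\label{sec:need}

Let $C_\Sigma$ be the sum capacity. Let $R_\Sigma^{0}$ be the supremum of $R_1+R_2$ over the region of~\cite[Thm.~IV.1]{RTDG} with $R'_{0\rm cb}=0$, taken over all distributions that meet the power constraints. This single-letter region still allows time sharing, rate splitting, an unbinned common codeword, binning of the private codewords, and nonlinear relay maps.

\begin{thm}\textbf{Loss without common binning.}
\label{thm:need}
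Assume~\eqref{eq:assume}, and let $(q,\beta,P)$ maximize $\rho_1+\rho_2$.
\begin{itemize}
\item If $P=0$, then $C_\Sigma-R_\Sigma^0\to0$ as $g\to\infty$.
\item If $P>0$, there is $\delta>0$ such that $C_\Sigma-R_\Sigma^0\ge\delta$ for all sufficiently large $g$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The first claim follows from Thm.~\ref{thm:region}, since $U$ is constant when $P=0$. For the second, see Appendix~\ref{app:need}.
\end{IEEEproof}

\section{The Symmetric Channel}
\label{sec:sym}

Let $|h_{12}|^2=|h_{21}|^2=\INR$ and $|h_{1c}|^2=|h_{2c}|^2=\CNR$, both positive. Then $k_i^2=k^2=\INR/\CNR$ and $\sigma_i^2=\sigma^2=1/\CNR$.

\begin{cor}
\label{cor:sym}
As $g\to\infty$, $C_\Sigma=L_1+L_2-2\log\Gamma+O(g^{-1/2})$, where
\[
\Gamma=\begin{cases}
1,&\INR\le\CNR/2,\\[2pt]
1+\big(\sqrt{\INR}-\sqrt{\CNR/2}\,\big)^2,&\CNR/2<\INR\le(1+\CNR)^2/(2\,\CNR),\\[2pt]
\dfrac12+\dfrac{\INR}{1+\CNR},&\INR>(1+\CNR)^2/(2\,\CNR).
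\end{cases}
\]
The loss $C_\Sigma-R_\Sigma^0$ tends to zero in the first two cases and stays bounded away from zero in the third.
\end{cor}

\begin{IEEEproof}
In the first case take $q_i=1$, $\beta_i=k$ and $P=0$. Otherwise Lemma~\ref{lem:kkt} gives $q_i=1$, real $\beta_i$, and $P=1-\beta_1^2-\beta_2^2$. We have
\[
\eu^{\rho_j}=\min_{t\in\mathbb R}\{1-2tb_i+t^2(b_i^2+N_j)\},\qquad
b_i^2+N_j=k^2-2k\beta_i+1-\beta_j^2+\sigma^2 .
\]
Hence $\rho_j$ is concave in $(\beta_1,\beta_2)$, and we may take $\beta_1=\beta_2=\beta$. The minimum of $(k-\beta)^2/(1+\sigma^2-2\beta^2)$ is at $\beta=\min\{1/\sqrt2,\ (1+\sigma^2)/(2k)\}$. Substitution gives $\Gamma$, with $P=0$ in the second case and $P>0$ in the third. Now apply Thms.~\ref{thm:region} and~\ref{thm:need}.
\end{IEEEproof}

The next statement compares capacity with a relay that divides its power between the users.

\begin{cor}
\label{cor:add}
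Codes of any block length whose relay codeword has the form $f_1(W_1)+f_2(W_2)$ achieve at most
\[
R_1+R_2\le L_1+L_2-2\log\frac{\INR}{1+\CNR/2}+O(g^{-1/2}).
\]
\end{cor}

\begin{IEEEproof}
See the end of Appendix~\ref{app:outer}.
\end{IEEEproof}

When $\INR\gg\CNR\gg1$, this bound lies almost two bits below the sum capacity. For a numerical example, take $\INR=100$ and $\CNR=10$. In the limit of strong direct links, interference costs on average $3.26$ bits per user at sum capacity. It costs at least $4.06$ bits per user with a relay of the form in Cor.~\ref{cor:add}, and $6.66$ bits per user with no relay.

\section{Conclusion and Future Work}
\label{sec:concl}

Binning a common codeword lets a cognitive relay use the same power against two interferers. With strong direct links, this step and partial neutralization attain the Gaussian capacity region to within a vanishing gap. Under~\eqref{eq:assume} they attain an arc of it exactly.

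Three questions remain. Our threshold $g_0$ and our loss $\delta$ are not explicit. We do not know the exact boundary at finite gains where one source backs off. Finally, the constants depend on the cross and relay gains, so the results do not cover channels in which all six gains grow together.

\appendices

\section{Proofs of Theorem~\ref{thm:outer} and Corollary~\ref{cor:add}}
\label{app:outer}

In Appendices~\ref{app:outer} and~\ref{app:exact}, signals are blocks in $\CC^n$. We write $\langle A,B\rangle=\frac1n\Re\,\EE[A^*B]$, $\|A\|^2=\langle A,A\rangle$ and $X=(X_1,X_2,X_c)$. We denote by $M_i(\theta)$ the sum of $X_i$ and independent $\CN(0,\theta I)$ noise.

The messages are independent, so
\[
I(W_j;Y_i|W_i)=I(W_j;Y_i,W_i)\ge I(X_j;Y_i,X_i)=I(X_j;Y_i|X_i).
\]
By Fano's inequality, with $\epsilon_n\to0$,
\begin{equation}
n(R_i-\epsilon_n)\le I(X;Y_i)-I(W_j;Y_i|W_i)\le I(X;Y_i)-I(X_j;Y_i|X_i).
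\label{eq:fano}
\end{equation}
The next two lemmas bound the two terms.

\begin{lem}
\label{lem:smooth}
For any $\xi$, arbitrarily dependent on $X_i$,
\[
h(X_i+\xi)\le h(M_i(\theta))+2n\log\big(1+\|\xi\|/\sqrt\theta\,\big).
\]
\end{lem}

\begin{IEEEproof}
Let $F,F'$ be independent white Gaussian noises with variances $\theta,\theta'$. Then
\begin{align*}
h(X_i+\xi)&\le h(X_i+\xi+F+F')\le I(X_i;X_i+F)+I(\xi;\xi+F')+h(F+F')\\
&\le h(M_i(\theta))+n\log(1+\theta'/\theta)+n\log(1+\|\xi\|^2/\theta').
\end{align*}
Take $\theta'=\sqrt\theta\,\|\xi\|$.
\end{IEEEproof}

\begin{lem}
\label{lem:cov}
Let $M$ be a square-integrable vector plus independent white Gaussian noise, and write $h(M)=n\log(\pi\eu\, q^2)$. There is a function $G=T(M)$ with law $\CN(0,I)$ such that, for every random vector $S$ and all $s\ge0$, $t>0$,
\[
h(M|S)\le n\log\frac{\pi\eu\,\|sM+tG-S\|^2}{(s+t/q)^2}.
\]
Equivalently, $I(M;S)\ge n\log\big[(sq+t)^2/\|sM+tG-S\|^2\big]$.
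\end{lem}

\begin{IEEEproof}
The density of $M$ is smooth and positive. So there is a triangular diffeomorphism $T$ of $\mathbb R^{2n}$ with $\partial_\ell T_\ell>0$ and $T(M)\sim\CN(0,I)$. This is the Knothe map~\cite[Lem.~1]{Rioul}. A change of variables gives $\sum_\ell\EE\log\partial_\ell T_\ell(M)=h(G)-h(M)=-2n\log q$.

The map $x\mapsto sx+tT(x)$ is also triangular and injective. Since $v\mapsto\log(s+t\eu^v)$ is convex,
\[
h(sM+tG|S)=h(M|S)+\sum_\ell\EE\log\big(s+t\,\partial_\ell T_\ell(M)\big)\ge h(M|S)+2n\log(s+t/q).
\]
The left side is at most $h(sM+tG-S)\le n\log(\pi\eu\|sM+tG-S\|^2)$.
\end{IEEEproof}

\subsection*{Proof of Theorem~\ref{thm:outer}}

Take $\theta=1/g$ and $M_i=M_i(\theta)$, and write $h(M_i)=n\log(\pi\eu\,\tilde q_i^2)$. Then $\theta\le\tilde q_i^2\le1+\theta$. Put $q_i=\min\{1,\tilde q_i\}$. Lemma~\ref{lem:smooth} with $\xi=(k_jX_j+X_c+Z_i)/g_i$ gives
\begin{equation}
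\tfrac1nI(X;Y_i)\le L_i+\log q_i^2+O(g^{-1/2}).
\label{eq:first}
\end{equation}

Next write
\[
X_c=\EE X_c+f_1+f_2+f_0,\qquad f_i=\EE[X_c|X_i]-\EE X_c .
\]
Since $X_1$ and $X_2$ are independent, $\EE[f_0|X_i]=0$ and the four terms are orthogonal. With $\beta_i=\|f_i\|$ and $P=1-\beta_1^2-\beta_2^2$ we get $\|f_0\|^2\le P$.

The vector $S=k_iX_i+f_i+f_0+Z_j$ is a function of $(Y_j,X_j)$, so $I(X_i;Y_j|X_j)\ge I(M_i;S)$. Apply Lemma~\ref{lem:cov} to $M_i$ with $s=k_i$. In
\[
k_iM_i+tG-S=\big[tG-f_i+k_i(M_i-X_i)\big]-\big[f_0+Z_j\big],
\]
the first bracket is a function of $(X_i,M_i)$, and the second has zero mean given $(X_i,M_i)$. The squared norm is therefore at most $(t+\beta_i+k_i\sqrt\theta)^2+N_j$. This is at most $(1+k_i\sqrt\theta/\sigma_j)^2[(t+\beta_i)^2+N_j]$. Writing $x=k_iq_i$, we obtain
\begin{equation}
\tfrac1nI(X_i;Y_j|X_j)\ge\log\phi-O(g^{-1/2}),\qquad
\phi=\sup_{t\ge0}\frac{(x+t)^2}{(t+\beta_i)^2+N_j}.
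\label{eq:second}
\end{equation}

We claim that some $\beta_i'\in[0,\min\{\beta_i,x\}]$ satisfies
\[
\phi\ge1+\frac{(x-\beta_i')^2}{N_j+\beta_i^2-\beta_i'^2}.
\]
There are three cases.
\begin{itemize}
\item If $\beta_i\ge x$, take $\beta_i'=x$ and let $t\to\infty$.
\item If $\beta_i<x$ and $\beta_i(x-\beta_i)\le N_j$, take $\beta_i'=\beta_i$ and $t=N_j/(x-\beta_i)-\beta_i$.
\item If $\beta_i(x-\beta_i)>N_j$, take $\beta_i'=(N_j+\beta_i^2)/x$ and $t=0$. Both expressions then equal $x/\beta_i'$.
\end{itemize}
Put $P'=1-\beta_1'^2-\beta_2'^2$. Then $P'+\sigma_j^2\ge N_j+\beta_i^2-\beta_i'^2$ for both $i$. Thus~\eqref{eq:fano}, \eqref{eq:first} and~\eqref{eq:second} prove the theorem at the point $(q,\beta',P')$, once $n$ is so large that $\epsilon_n\le g^{-1/2}$. \hfill$\blacksquare$

\subsection*{Proof of Corollary~\ref{cor:add}}

We may center $f_1(W_1)$ and $f_2(W_2)$, so that $\|f_1\|^2+\|f_2\|^2\le1$. Let $S=kX_i+f_i(W_i)+Z_j$. Lemma~\ref{lem:cov} with $s=k$ and $t\to0$ gives
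\[
I(W_i;Y_j|W_j)\ge I(M_i;S)\ge n\log\frac{k^2q_i^2}{\|f_i\|^2+\sigma^2+k^2\theta}.
\]
Insert this and~\eqref{eq:first} into the first inequality of~\eqref{eq:fano}, and sum over the users. The terms $\log q_i^2$ cancel. By concavity the bound is largest at $\|f_1\|^2=\|f_2\|^2=1/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

The errors in Appendix~\ref{app:outer} are small, but they are additive. For an exact result we bound every error by a small multiple of divergences that vanish for Gaussian inputs.

\subsection{The Optimal Parameters}

It suffices to show that every sequence of channels with $g\to\infty$, with weights in $\mathcal K$, has a subsequence on which the theorem holds. Along such a sequence take a maximizer $(q,\beta,P)$ of $\mu\cdot r$ on the closure of $\Ac$. We have
\[
\eu^{r_i-L_i}=\frac{N_i}{|g_i|^2}+\Big|q_i-\frac{\beta_i}{g_i}\Big|^2\frac{N_i}{N_i+|b_j|^2}.
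\]
This converges to $\eu^{\rho_i}$ uniformly, together with its derivatives. On a subsequence, the weights converge to a regular weight, and the maximizers converge to a maximizer of the corresponding $\mu\cdot\rho$.

At that limit~\eqref{eq:k3} is strict, so eventually $q_1=q_2=1$. Also $b_1,b_2$ have positive limits and $|a_i|\to\infty$, so eventually~\eqref{eq:slack} holds. This proves achievability.

Let $w_i$ be the value of $\omega_i/(\omega_1+\omega_2)$ at the limit. From now on, constants depend only on the limit point.

\subsection{Reduction to a Divergence Inequality}

Take any code and center its inputs. This leaves~\eqref{eq:fano} unchanged and does not increase the powers. Define
\begin{equation}
X_0=X_c+\beta_1X_1+\beta_2X_2,\qquad S_i=Y_j-a_jX_j=b_iX_i+X_0+Z_j.
\label{eq:S}
\end{equation}
We compare the law of the code with a \emph{reference law}, under which $X_1,X_2,X_0$ are independent white Gaussian vectors with variances $1,1,P$. Under both laws, every other variable is formed from the inputs by the same linear operations and the same Gaussian noises.

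Let $\DD(A|B)$ be $1/n$ times the conditional relative entropy of the code law with respect to the reference law. All such quantities below are finite. Expectations, norms and mutual informations refer to the code law.

We use the chain rule, data processing, and three further facts. In the last two, the reference law of $A$ given $B$ is $\CN(\ell(B),vI)$.
\begin{itemize}
\item[(D1)] If $A$ and $C$ are independent given $B$ under the reference law, then
\[
\DD(A|B,C)=\DD(A|B)+\tfrac1nI(A;C|B)\ge\DD(A|B).
\]
\item[(D2)] $\frac1nh(A|B)=\log(\pi v)+\|A-\ell(B)\|^2/v-\DD(A|B)$.
\item[(D3)] Talagrand's inequality~\cite{Tal}, applied conditionally on $B$, gives a coupling with a vector $\hat E\sim\CN(0,vI)$, independent of $B$, such that $\|A-\ell(B)-\hat E\|^2\le v\,\DD(A|B)$. In particular, $\|\EE[A|B]-\ell(B)\|^2\le v\,\DD(A|B)$.
\end{itemize}

Put
\[
y_i=\DD(Y_i),\qquad \Delta_i=\DD(S_i|X_j)-\DD(S_i|X_1,X_2).
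\]
The right side of~\eqref{eq:fano} equals $h(Y_i)-h(S_j|X_i)+h(S_j|X_1,X_2)-h(Z_i)$. By (D2),
\begin{equation}
R_i-\epsilon_n\le r_i+\Big[\frac{\|Y_i\|^2}{|a_i|^2+|b_j|^2+N_i}-\frac{\|S_j\|^2}{|b_j|^2+N_i}+\frac{\|X_0+Z_i\|^2}{N_i}-1\Big]-y_i+\Delta_j .
\label{eq:expand}
\end{equation}

The $\mu$-weighted sum of the brackets is nonpositive. To see this, regard $r_i$ as the function
\[
\log\frac{v(Y_i)\,v(Y_i|X_1,X_2)}{\sigma_i^2\,v(Y_i|X_i)}
\]
of the $3\times3$ input covariance, where $v(\cdot|\cdot)$ is the linear estimation error. The bracket is the derivative of this function at the reference covariance, in the direction of the time-averaged covariance of the code. Each covariance inside that segment has uncorrelated sources of positive power and meets the power constraints. It therefore comes from a point of $\Ac$, and the reference point maximizes $\mu\cdot r$ on $\Ac$.

It remains to prove that, for every $n$ and every code,
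\begin{equation}
\sum_i\mu_j\Delta_i\le\sum_i\mu_iy_i .
\label{eq:goal}
\end{equation}

\subsection{Choice of a Smoothing Level}

Let $\eta>0$ be small, to be fixed at the end, and put $\vartheta=2^{-\lceil1/\eta\rceil}\eta$. Go far enough along the subsequence that $|a_i|^{-2}\le\eta\vartheta$, and that $\mu_i,b_i,N_i$ are within $\eta$ of their limits.

The function $u_i(\theta)=\DD(M_i(\theta))$ is nonnegative and nonincreasing. By the pigeonhole principle, some $\theta\in\{\eta,\eta/2,\dots,2\vartheta\}$ satisfies
\begin{equation}
\sum_i\big[u_i(\theta/2)-u_i(\theta)\big]\le\eta\sum_iu_i(\vartheta).
\label{eq:pigeon}
\end{equation}
Fix this $\theta$, which may depend on the code, and write
\[
M_i=M_i(\theta),\qquad u_i=u_i(\theta),\qquad d_i=\DD(M_i|S_i,X_j),\qquad \Omega=\sum_i(y_i+u_i+d_i).
\]
Finally, let
\begin{equation}
E_i=M_i-\bar\kappa_iS_i=m_iX_i-\bar\kappa_i(X_0+Z_j)+(M_i-X_i).
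\label{eq:E}
\end{equation}
Under the reference law, $E_i$ has variance $m_i+\theta$ and is independent of $(S_i,X_j)$.

\subsection{Four Estimates}

\textbf{Step 1: weak observations are almost Gaussian.}
Let $B$ consist of one or two linear combinations of $X_j$ and $X_0$, plus Gaussian noise that is white in time and independent of the inputs. Suppose that, after the noise is whitened, the coefficient matrix $\mathbf G$ has squared norm $O(\eta)$. We claim that
\begin{equation}
\DD(B|X_i)=O(\eta)\,\Omega .
\label{eq:weak}
\end{equation}

Let $E'$ be a fresh $\CN(0,(m_j+\theta)I)$ vector, and put $J=(E_j,\ \bar\kappa_jS_j+E')$. Under the reference law the two components of $J$ are independent of each other and of $X_i$, with variances $m_j+\theta$ and $1+\theta$.

We compare conditional laws given $X_i$ in the quadratic Wasserstein distance, averaged in mean square and normalized like $\|\cdot\|$. By (D3), $E_j$ is within $O(\sqrt{d_j})$ of a Gaussian $\hat E$ independent of $(S_j,X_i,E')$. So $J$ is within $O(\sqrt{d_j})$ of the pair $(\hat E,\ \bar\kappa_jS_j+E')$, whose components are conditionally independent.

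The second component has the same conditional law as $\bar\kappa_jS_j+\hat E$, which is within $O(\sqrt{d_j})$ of $M_j$. The vector $M_j$ is independent of $X_i$, and by (D3) it is within $O(\sqrt{u_j})$ of its reference law. Hence the squared distance from the conditional law of $J$ to its reference law is $O(d_j+u_j)$.

By~\eqref{eq:S} and~\eqref{eq:E}, $J$ equals $\mathbf A\,(X_j,X_0)^{\mathsf T}$ plus Gaussian noise of bounded covariance, where
\[
\mathbf A=\begin{pmatrix}m_j&-\bar\kappa_j\\1-m_j&\bar\kappa_j\end{pmatrix},\qquad \det\mathbf A=\bar\kappa_j .
\]
Since $\kappa_j$ has a positive limit, $\mathbf A^{-1}$ is bounded. For small $\eta$, the whitened $B$ can therefore be generated as $\mathbf G\mathbf A^{-1}J$ plus independent Gaussian noise with covariance at least $I/2$.

For such noise, the divergence between two shifts is at most twice their squared distance. Apply this under an optimal coupling of the two laws of $J$, and use convexity of divergence. This gives~\eqref{eq:weak}.

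\medskip
\textbf{Step 2: the output controls the smoothed input.}
We claim that
\begin{equation}
u_i\le y_i+O(\eta)\Omega,\qquad u_i(\theta/2)-u_i=O(\eta)\Omega .
\label{eq:step2}
\end{equation}

Let $\xi=S_j/a_i$, so that $Y_i/a_i=X_i+\xi$. The reference variance of $\xi$ is $v=O(\eta\vartheta)$. Put $\alpha=4v/\vartheta$. Take fresh Gaussian noises $F_1,F_2$ with variances $\vartheta/4$ and $\vartheta-(1+\alpha)^2\vartheta/4$, and set
\[
B_1=\xi+F_1,\qquad B_2=-\xi+\alpha F_1+F_2 .
\]
Then $X_i+B_1+B_2$ is distributed as $M_i(\vartheta)$. Under the reference law $X_i,B_1,B_2$ are independent. Data processing and (D1) give
\[
u_i(\vartheta)\le\DD(X_i+B_1)+\DD(B_2|X_i+B_1)\le y_i+\DD(B_2|X_i,B_1)\le y_i+\DD(B_1,B_2|X_i).
\]
Step~1 applies to $(B_1,B_2)$, so $u_i(\vartheta)\le y_i+O(\eta)\Omega$. Together with $u_i\le u_i(\vartheta)$ and~\eqref{eq:pigeon}, this proves~\eqref{eq:step2}.

\medskip
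\textbf{Step 3: the gain from non-Gaussian interference.}
We claim that
\begin{equation}
\Delta_i\le u_i-d_i+O(\eta)\Omega .
\label{eq:step3}
\end{equation}

Let $\tau=\theta|b_i|^2/(N_j+\theta|b_i|^2)$. Replace $(M_i,S_i)$ by the equivalent pair
\[
A=(1-\tau)M_i+\tau S_i/b_i,\qquad H=S_i/b_i-M_i .
\]
This choice of $\tau$ makes $H$ independent of $(A,X_1,X_2)$ under the reference law. Since $\DD(M_i|S_i,X_1,X_2)=0$, the chain rule and (D1) give
\begin{align*}
\Delta_i+d_i&=\DD(A,H|X_j)-\DD(A,H|X_1,X_2)\le\DD(A|X_j)-\DD(A|X_1,X_2)\\
&=\DD(A)-\DD(A|X_i)+\tfrac1n\big[I(A;X_j)-I(A;X_j|X_i)\big]\le\DD(A).
\end{align*}
The last inequality uses the independence of $X_1$ and $X_2$.

We can write $A=M_i(\theta/2)+B$, where $B$ is $\tau(X_0+Z_j)/b_i$ plus independent noise of variance $(1-\tau)^2\theta-\theta/2$. Since $\tau=O(\theta)$, Step~1 applies to $B$. Hence
\[
\DD(A)\le u_i(\theta/2)+\DD(B|M_i(\theta/2))\le u_i(\theta/2)+\DD(B|X_i)\le u_i+O(\eta)\Omega ,
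\]
where we used~\eqref{eq:step2}. This proves~\eqref{eq:step3}.

\medskip
\textbf{Step 4: the two links together control each input.}
Let $d=\mu_2d_1+\mu_1d_2$. We claim that
\begin{equation}
\mu_jm_iw_j\,u_i\le d+O(\eta)\Omega .
\label{eq:step4}
\end{equation}

Normalize by putting $M=M_i/\sqrt{1+\theta}$, $E=E_i/\sqrt{1+\theta}$ and $m=(m_i+\theta)/(1+\theta)$. Under the reference law, $M$ has variance $1$, while $E$ has variance $m$ and conditional mean $mM$ given $M$. Let
\[
\zeta=\|\EE[E|M]-mM\|.
\]
Apply Lemma~\ref{lem:cov} to $M$, with its $q$ and $G$, taking $t=mw_j$, $s=1-t$ and $S=M-E$. Here $S$ is a nonzero multiple of $S_i$. By concavity of the logarithm,
\[
\tfrac1nh(M|S_i)\le\log(\pi m)+\|E+t(G-M)\|^2/m+t\log q^2 .
\]
Write $z=\|G-M\|$. By (D1) and (D2),
\[
d_i\ge\DD(M|S_i)\ge-\frac{2t\langle E,G-M\rangle+t^2z^2}{m}-t\log q^2 .
\]
Since $G$ is a function of $M$, we have $\langle E,G-M\rangle\le m\langle M,G-M\rangle+\zeta z$. Also $-2\langle M,G-M\rangle=\|M\|^2-1+z^2$, and (D2) gives $u_i=\|M\|^2-1-\log q^2$. Using $1-t/m=w_i$ and minimizing over $z$, we get
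\begin{equation}
d_i\ge t\big(u_i+w_iz^2-2\zeta z/m\big)\ge mw_ju_i-\frac{w_j}{mw_i}\,\zeta^2 .
\label{eq:contract}
\end{equation}

We now bound $\zeta$. A direct calculation gives
\[
E-mM=-\frac{\bar\kappa_i}{\sqrt{1+\theta}}\Big[X_0+Z_j+b_i\Big(X_i-\frac{M_i}{1+\theta}\Big)\Big].
\]
Therefore
\[
\zeta\le|\kappa_i|\big(\|\EE[X_0|X_i]\|+|b_i|\,\nu\big),\qquad \nu=\Big\|\EE[X_i|M_i]-\frac{M_i}{1+\theta}\Big\| .
\]
The first term is controlled by the \emph{other} link. Since $\EE[X_j|X_i]=0$, equation~\eqref{eq:E} gives $\EE[E_j|X_i]=-\bar\kappa_j\EE[X_0|X_i]$. By (D3),
\[
|\kappa_j|^2\,\|\EE[X_0|X_i]\|^2\le(m_j+\theta)\,d_j .
\]
For $\nu$, generate $M_i$ by adding noise to $M_i(\theta/2)$. Under either law, the conditional mean of $M_i(\theta/2)$ given $M_i$ is the average of $M_i$ and the conditional mean of $X_i$. Its reference conditional variance is at most $\theta/2$. So (D3) and~\eqref{eq:step2} give
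\[
\nu^2\le2\theta\,\DD(M_i(\theta/2)|M_i)=2\theta\,[u_i(\theta/2)-u_i]=O(\eta^2)\Omega .
\]
Thus $\zeta^2\le|\kappa_i/\kappa_j|^2m_jd_j+O(\eta)\Omega$.

At the limit point,~\eqref{eq:k1} gives
\[
\frac{w_j}{w_i}\cdot\frac{\kappa_i^2/m_i}{\kappa_j^2/m_j}=\frac{\mu_i}{\mu_j}.
\]
All parameters are within $O(\eta)$ of their limits. Hence~\eqref{eq:contract} becomes $m_iw_ju_i\le d_i+(\mu_i/\mu_j)d_j+O(\eta)\Omega$, which is~\eqref{eq:step4}.

\subsection{Combining the Estimates}

At most one of the two numbers $\mu_j-\mu_i$ is positive. By~\eqref{eq:step4} and regularity~\eqref{eq:regular}, there are constants $\gamma<1$ and $C$ such that
\[
\sum_i(\mu_j-\mu_i)u_i\le\gamma d+O(\eta)\Omega,\qquad u_1+u_2\le Cd+O(\eta)\Omega .
\]
Fix $\varepsilon>0$, independent of $\eta$, smaller than both weights and than $(1-\gamma)/(2C)$. By~\eqref{eq:step2} and~\eqref{eq:step3},
\begin{align*}
\sum_i\mu_iy_i-\sum_i\mu_j\Delta_i
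&\ge\varepsilon(y_1+y_2)-\varepsilon(u_1+u_2)-\sum_i(\mu_j-\mu_i)u_i+d-O(\eta)\Omega\\
&\ge\varepsilon(y_1+y_2)+\frac{1-\gamma}2\,d-O(\eta)\Omega .
\end{align*}
For small $\eta$ we have $\Omega=O(y_1+y_2+d)$. So the last line is nonnegative once $\eta$ is below a constant that depends only on the limit point. This proves~\eqref{eq:goal}. Letting $n\to\infty$ in~\eqref{eq:expand} completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:need}}
\label{app:need}

Here all variables are scalars. Fix the maximizer with $P>0$, and use Lemma~\ref{lem:kkt} with $\mu=(1,1)$. Then $q_1=q_2=1$, and the maximum of $\rho_1+\rho_2$ is $K=\log m_1+\log m_2$. Define $X_0$, $S_i$ and the reference law as in Appendix~\ref{app:exact}, with this fixed $\beta$ and $P$.

By Thm.~\ref{thm:region}, $C_\Sigma=L_1+L_2+K+o(1)$. Suppose, for a contradiction, that along some sequence with $g\to\infty$ the region with $R'_{0\rm cb}=0$ contains rates with
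\begin{equation}
R_1+R_2\ge L_1+L_2+K-o(1).
\label{eq:contra}
\end{equation}

\subsection{A Bound on the Restricted Region}

Let $V=(Q,U_{1\rm c},U_{2\rm c},U_{0\rm cb})$ and $A_i=(X_i,U_{i\rm pb})$. The first binning constraint of~\cite[Thm.~IV.1]{RTDG} is
\[
R'_{0\rm cb}\ge I(X_1,X_2;U_{0\rm cb}|U_{1\rm c},U_{2\rm c},Q).
\]
With $R'_{0\rm cb}=0$, the sources are therefore independent given $V$, and the law of $X_i$ given $V$ depends only on $(U_{i\rm c},Q)$. The last binning constraint and the third decoding constraint of that theorem become
\begin{align}
R'_{1\rm pb}+R'_{2\rm pb}&\ge I(A_1;A_2|V),\label{eq:bin}\\
R_{i\rm p}+R_{j\rm c}+R_{1\rm cb}+R_{2\rm cb}+R_{i\rm pb}+R'_{i\rm pb}&\le I(Y_i;V,A_i|U_{i\rm c},Q).\label{eq:dec}
\end{align}

The theorem allows~\eqref{eq:dec} to be dropped when $R_i=R_{i\rm c}$. In that case either $R_j=0$, or the first decoding constraint at destination $j$ gives $R_1+R_2\le I(X;Y_j)$. Either way $R_1+R_2\le\max\{L_1,L_2\}+O(1)$, contrary to~\eqref{eq:contra}. So~\eqref{eq:dec} holds for both $i$.

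The right side of~\eqref{eq:dec} equals $h(Y_i|U_{i\rm c},Q)-h(Z_i)-I(X;Y_i|A_i,V)$. By the chain rule and the independence of the noises,
\[
I(A_1;A_2|V)+\sum_iI(X;Y_i|A_i,V)\ge I(A_1,Y_1;A_2,Y_2|V)\ge I(X_1,S_2;X_2,S_1|V).
\]
Sum~\eqref{eq:dec} over $i$ and use~\eqref{eq:bin}. Then apply Lemma~\ref{lem:smooth} conditionally on $(U_{i\rm c},Q)$, with $\theta=1/g$, and average by Jensen's inequality. This gives
\begin{equation}
R_1+R_2-L_1-L_2\le\sum_i\big[h(M_i(\theta)|V)-\log\pi\eu\big]-I(X_1,S_2;X_2,S_1|V)+o(1).
\label{eq:restricted}
\end{equation}

\subsection{Passing to a Limit}

Let $\lambda_i=m_i(1-\omega_i)>0$. For an input law with independent $X_1,X_2$, define
\[
\Phi_\theta=\sum_i\Big[h(M_i(\theta))-\log\pi\eu-\lambda_i\big(\EE|X_i|^2-1\big)\Big]-\lambda\big(\EE|X_c|^2-1\big)-I(X_1,S_2;X_2,S_1),
\]
with $M_i(0)=X_i$. By~\eqref{eq:contra}, \eqref{eq:restricted} and the power constraints, each channel in the sequence has a value of $V$ whose conditional input law satisfies $\Phi_{1/g}\ge K-o(1)$. Centering that law does not decrease $\Phi_{1/g}$.

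Entropy grows at most logarithmically in power, so these centered laws have bounded second moments. A subsequence converges weakly. The limit is centered and has independent $X_1,X_2$, and $M_i(1/g)$ converges in law to its $X_i$.

Up to a constant, $h(M)-\lambda_i\EE|M|^2$ is minus the divergence of $M$ from $\CN(0,1/\lambda_i)$. Divergence, mutual information and second moments are weakly lower semicontinuous. Hence the limit law satisfies $\Phi_0\ge K$, and in particular every term of $\Phi_0$ is finite.

\subsection{The Limit Is Impossible}

Let $E_i=X_i-\kappa_iS_i=m_iX_i-\kappa_i(X_0+Z_j)$. Since $P>0$, Lemma~\ref{lem:kkt} gives
\[
\lambda\beta_i=\kappa_i,\qquad \lambda=\sum_i\kappa_i^2/m_i,\qquad \lambda_i=m_i-\lambda\beta_i^2 .
\]
Expand the squares, using $X_c=X_0-\beta_1X_1-\beta_2X_2$ and $\EE[X_1\bar X_2]=0$. This yields
\[
\sum_i\Big(\frac{\EE|E_i|^2}{m_i}-1\Big)=\sum_i\lambda_i\big(\EE|X_i|^2-1\big)+\lambda\big(\EE|X_c|^2-1\big).
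\]
The constant terms agree because both sides vanish under the reference law. We also have
\[
I(X_1,S_2;X_2,S_1)=\sum_iI(X_i;S_i|X_j)+I(S_1;S_2|X_1,X_2).
\]
With (D2), these two identities give
\[
\Phi_0=K-\sum_i\DD(X_i|S_i,X_j)-I(S_1;S_2|X_1,X_2).
\]
Since $\Phi_0\ge K$, all three subtracted terms vanish. In particular, $E_i\sim\CN(0,m_i)$ is independent of $(S_i,X_j)$ for both $i$.

From $\EE[E_j|X_i]=0$ we get $\EE[X_0|X_i]=0$, and so $\EE[E_i|X_i]=m_iX_i$. Identify $\CC$ with $\mathbb R^2$, and recall that $X_i=\kappa_iS_i+E_i$. Gaussian integration by parts in $E_i$ gives
\[
\EE[X_if(X_i)]=\frac1{m_i}\EE[E_if(X_i)]=\frac12\,\EE[\nabla f(X_i)]
\]
for every bounded smooth $f$ with bounded gradient. By Stein's characterization, $X_i\sim\CN(0,1)$.

Dividing conditional characteristic functions in $X_i=\kappa_iS_i+E_i$ shows that $S_i$ has its reference law and is independent of $X_j$. So $(X_1,X_2,X_0+Z_j)$ has the reference law, and hence so does $(X_1,X_2,X_0)$. But then
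\[
I(S_1;S_2|X_1,X_2)=I(X_0+Z_2;X_0+Z_1)>0,
\]
because $P>0$. This is the required contradiction. \hfill$\blacksquare$

\end{document}
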